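# Sharp Dependence on the Dimension in Uniform Error Bounds for Tensor Spline Regression Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be the regression function of a response on $d$ covariates in the unit cube. Consider least squares fitting by tensor-product splines of fixed order $q\ge2$ with $N$ equal subintervals on each axis. We determine, up to a factor exponential in $d$, the constants in the uniform error bounds for this method. Over design densities within $\epsilon\le1/2$ of the uniform density, the largest $L_\infty$ norm of the least squares projection is $e^{O(d)}\ell^{d/2}$, where $\ell=\min\{N,(1+d/\log(1/\epsilon))^{1/2}\}$. For fixed $\epsilon$ and $N\ge\sqrt d$ this is $e^{O(d)}d^{d/4}$. For normal errors and Hölder $f$, as the sample size tends to infinity with $d\ge2$ fixed, the same factor is the worst-case constant in the optimal uniform rate for $f$ and its derivatives. One density and one regression function force it for every choice of $N$, including data-dependent choices. Discontinuous piecewise polynomials need only the constant $e^{O(d)}$.

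## 1. Introduction

Let $X$ be a $d$-dimensional covariate with density $g$, let $f(x)=E(Y\mid X=x)$, and let $K$ be a differential operator with constant coefficients. Koo (1990) studied the least squares tensor spline estimator $\hat f$. When $g$ is bounded away from zero and infinity, he showed that $K\hat f$ converges to $Kf$ at the optimal rates of Stone (1982). The uniform rate rests on his Theorem 1, which bounds the bias by a constant times the error of best uniform approximation. That constant is stated to depend only on the order of the splines, with $d$ and $g$ held fixed. Since the rates cannot be improved, we ask how small the constants can be.

Uniform boundedness of spline projections goes back to Descloux (1972), Douglas, Dupont and Wahlbin (1975) and de Boor (1976). Huang (2003), Belloni et al. (2015) and Chen and Christensen (2015) developed its statistical consequences under weaker assumptions than Koo's, without determining the dependence on $d$. For the uniform design the projection is a tensor product, so its norm is exponential in $d$. For a general design, direct use of the decay of inverse band matrices gives only $\exp(O(d^2))$.

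The closest work on the effect of the design is that of Maran and Szepesvári (2026). They show that a Lebesgue constant keeps its order under relative changes of the density that are small compared with its reciprocal. They also construct special features on a finite set for which larger changes cause a blow-up. For tensor splines, their stability result applies when the change is exponentially small in $d$.

We show that for equally spaced knots the worst constant is $d^{d/4}$, up to an exponential factor. It occurs for densities arbitrarily close to the uniform one, under which any $d-1$ covariates are independent and uniform. Koo left the data-dependent selection of the number of knots for later study. We show that no selection rule removes the factor.

The upper bound uses exponential weights, as in Combes and Thomas (1973), together with the observation that a weight changes the norm of an orthogonal projection only to second order. The lower bound uses the classical growth of the absolute sum of the Fourier coefficients of $e^{ira(\theta)}$ as $r\to\infty$, due to Leibenson and Kahane [see Kahane (1970)]. Related arguments, amplified by taking products, occur in the study of composition and inversion in Fourier algebras [Helson et al. (1959), Nikolski (1999)]. We produce such an exponential by alternating small changes of phase with projections, as in the quantum Zeno effect [Misra and Sudarshan (1977)].

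The letters $c$ and $M$, with or without subscripts, denote positive constants that **do not depend on $d$, $N$ or the sample size $n$**. Those without subscripts may change from line to line. In the proofs, constants implied by $O(\cdot)$ and the meaning of "large" may depend on $d$ and $K$.

Section 2 states and proves three theorems. The lemmas on which they rest, including the main construction, are in the appendix.

## 2. Statement of Results

Let $\mathcal C=[0,1]^d$ and fix an integer $q\ge2$. Let $p=k+\beta$, where $0\le k<q$ is an integer and $0<\beta\le1$. For a multi-index $\alpha$ write $[\alpha]=\alpha_1+\dots+\alpha_d$. Given $L>0$, let $\mathcal F$ consist of the $k$-times continuously differentiable functions on $\mathcal C$ with
$$|D^\alpha f(x)-D^\alpha f(x')|\le L|x-x'|^\beta\quad\text{for }[\alpha]=k .$$

**Condition 1.** The density $g$ of $X$ on $\mathcal C$ satisfies $\sup g/\inf g\le(1+\epsilon)/(1-\epsilon)$, where $0<\epsilon<1$.

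**Condition 2.** $f\in\mathcal F$.

**Condition 3.** $Y-f(X)$ is standard normal and independent of $X$.

Let $\mathcal G_\epsilon$ be the class of densities satisfying Condition 1. Every density bounded away from zero and infinity belongs to some $\mathcal G_\epsilon$. Call a density *$\epsilon$-flat* if $|g-1|\le\epsilon$ and all its $(d-1)$-dimensional marginals are uniform. Such densities belong to $\mathcal G_\epsilon$.

Let $\mathcal T_N$ be the space of tensor-product splines of order $q$ (degree less than $q$ in each variable) with simple knots at the multiples of $1/N$. Its dimension is $J=(N+q-1)^d$. Let $P_g$ be the orthogonal projection of $L_2(g)$ onto $\mathcal T_N$, and put $f^*=P_gf$. Norms $\|\cdot\|_b$ of functions and operators refer to Lebesgue measure. Derivatives of splines are taken cell by cell.

We often use the variable $y=Nx$, in which the cells are unit cubes of $\Omega=[0,N]^d$. This does not change operator norms. Write $\Pi$ for the projection corresponding to the uniform density. For a cell $\Delta$, let $\|\cdot\|_\Delta$ be the supremum norm on $\Delta$. Let $\lambda_\Delta(s)$ be the constant value on $\Delta$ of
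$$\partial^{d(q-1)}s/\partial y_1^{q-1}\cdots\partial y_d^{q-1}.$$
In the variable $y$ we have $|\lambda_\Delta(s)|\le M^d\|s\|_{L_2(\Delta)}$.

**Theorem 1.** Let $0<\epsilon\le\epsilon_0<1$, $d\ge1$, $N\ge1$ and $2\le b\le\infty$. Set
$$\ell=\min\Big\{N,\ \Big(1+\frac{d}{\log(1/\epsilon)}\Big)^{1/2}\Big\}.$$
There are constants $c$ and $M$, depending only on $q$ and $\epsilon_0$, such that
$$c^d\,\ell^{\,d(1/2-1/b)}\le\sup_{g\in\mathcal G_\epsilon}\|P_g\|_b\le M^d\,\ell^{\,d(1/2-1/b)} .$$
The lower bound remains true if $g$ is restricted to be $\epsilon$-flat and infinitely differentiable.

**Proof.** Work in the variable $y$. For the upper bound, multiply $g$ by a constant so that $|g-1|\le\epsilon$. This does not change $P_g$. The spline $s=P_gf$ satisfies $\Pi(gs)=\Pi(gf)$. With $t$ as in Lemma 1,
$$\int_\Omega e^{-2t|y-y_0|_1}\,dy\le\min(N,1/t)^d\le(M\ell)^d\quad\text{for all }y_0\in\Omega.$$
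Lemma 1 therefore gives $\|P_g\|_\infty\le M^d\ell^{d/2}$. Also $\|P_g\|_2\le((1+\epsilon)/(1-\epsilon))^{1/2}$. The Riesz–Thorin theorem gives the remaining values of $b$.

For the lower bound we may assume $\epsilon\le1/9$, since replacing $\epsilon$ by $\min(\epsilon,1/9)$ changes $\ell$ by a bounded factor. Put $\nu=\lfloor c_0\ell^2\rfloor$. Take $c_0\le1/2$ so small that the integer $R\le M\sqrt\nu$ of Lemma 2 satisfies $12R\le N$ whenever $\nu\ge\nu_0$.

If $\nu<\nu_0$, then $\ell$ is bounded, and the claim follows from $\|P_g\|_b\ge1$. Otherwise $\ell^2\ge2$, so $\nu\le\ell^2-1\le d/\log(1/\epsilon)$. Lemma 3 then provides a smooth $\epsilon$-flat density $g$, a function $F$ and a cell $\Delta$ with
$$\|P_gF\|_b\ge\|P_gF\|_{L_2(\Delta)}\ge c^d\ell^{d/2},\qquad \|F\|_b\le2(12R)^{d/b}\le M^d\ell^{d/b}.$$
This proves Theorem 1.

**Remark 1.** Consider the smallest constant for which $\|f-f^*\|_\infty$ is at most that constant times $\inf_{s\in\mathcal T_N}\|f-s\|_\infty$ for all bounded $f$. It is at least one, and it differs from $\|P_g\|_\infty$ by at most one. Thus Theorem 1 determines the worst case of the constant in Theorem 1 of Koo (1990), up to an exponential factor.

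**Remark 2.** Let $d\to\infty$ with $\epsilon\le\epsilon_0$. An exponential bound for $\|P_g\|_\infty$, valid for all $N$ and all $g\in\mathcal G_\epsilon$, holds if and only if $\epsilon$ is exponentially small in $d$. If instead $\epsilon$ is fixed and $N\to\infty$ with $N^2\le d$, the worst norm is $J^{1/2-o(1)}$. In that range the local supports of the B-splines do not improve the exponent in the Cauchy–Schwarz bound used by Newey (1997) for general series.

We turn to estimation. Let $\hat f_N$ be the least squares estimator in $\mathcal T_N$ based on a random sample of size $n$. Let
$$K=\sum_{[\alpha]\le m}q_\alpha D^\alpha,\qquad 0\le m\le k,\qquad \max_{[\alpha]=m}|q_\alpha|=1,$$
where the $q_\alpha$ are real constants. Set
$$N_*=(n/\log n)^{1/(2p+d)},\qquad \rho_n=N_*^{m-p}=(\log n/n)^{(p-m)/(2p+d)} .$$
In the next two theorems $d$ is fixed while $n\to\infty$. The constants $c$ and $M$ depend only on $q$, $p$, $L$ and $\epsilon$.

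**Theorem 2.** Suppose that Conditions 1–3 hold and $N=\lceil N_*\rceil$. Then, with probability tending to one,
$$\|K\hat f_N-Kf\|_\infty\le M^d d^{d/4}\rho_n .$$
The factor $d^{d/4}$ can be omitted in either of the following cases:

(a) $g$ is continuous on $\mathcal C$;

(b) $\mathcal T_N$ is replaced by the space of all piecewise polynomials of order $q$ in each variable on the same cells.

**Proof.** Let $s$ be the spline in Lemma 4(a). Since $f^*-s=P_g(f-s)$, Lemma 5 gives, with probability tending to one,
$$\|\hat f_N-s\|_\infty\le M^d(N^d\log n/n)^{1/2}+M^d\|P_g\|_\infty N^{-p}\le M^d\|P_g\|_\infty N_*^{-p}.$$
By Lemma 4, $\|K\hat f_N-Kf\|_\infty\le M^d\|P_g\|_\infty\rho_n$. The first assertion now follows from Theorem 1.

In case (a), normalize $g$ so that $|g-1|\le\epsilon$, and let $\|h\|_\infty\le1$. For every point $y_0$,
$$\Pi\big(g(P_gh-\Pi h)\big)=\Pi\big((g-g(y_0))(h-\Pi h)\big).$$
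We have $\|\Pi\|_\infty\le M^d$ by (4) below. Lemma 1 and the uniform continuity of $g$ on $\mathcal C$ show that $\|P_g-\Pi\|_\infty\to0$ as $N\to\infty$. Hence $\|P_g\|_\infty\le M^d$ for large $N$.

In case (b), the projection acts on each cell separately. By (5) below, its $L_\infty$ norm is at most $q^d((1+\epsilon)/(1-\epsilon))^{1/2}$. Lemmas 4 and 5 also apply to this space. This proves Theorem 2.

**Theorem 3.** Let $d\ge2$ and $0<\epsilon<1$. There exist $f\in\mathcal F$ and an $\epsilon$-flat density $g$, infinitely differentiable except at the origin, with the following property. Under Condition 3, for every $K$ as above,
$$P\Big[\inf_N\|K\hat f_N-Kf\|_\infty\ge c^d d^{d/4}\rho_n\Big]\to1 .$$
The infimum is over all $N\ge1$ for which the least squares estimator is unique.

**Proof.** We may assume $\epsilon\le1/9$.

*Construction.* For $j\ge1$, divide $[1/(j+1),1/j]^d$ into $2^{(j+1)d}$ equal cubes. Since $d\ge2$, we can assign distinct such cubes $Q_N$ to the integers $4^j\le N<4^{j+1}$. Let $\Delta_N$ be a cell of the mesh of width $1/N$ containing the center of $Q_N$. In the variable $y=Nx$, the side of $Q_N$ is at least $\sqrt N/(2j(j+1))$. So for large $N$ the distance from $\Delta_N$ to the complement of $Q_N$ is at least $N^{1/3}$.

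For each large $N$, apply Lemma 3 at the cell $\Delta_N$ with $\nu=\nu_0+d$ and $A=(\nu_0+1)\log(1/\epsilon)$. Regard the resulting $g_N$ and $F_N$ as functions of $x$. Both $g_N-1$ and $F_N$ are supported in the interior of $Q_N$. Put
$$f_N=c_0d^{-1/2}N^{-p}F_N,\qquad f=\sum_Nf_N,\qquad g=1+\sum_N(g_N-1).$$
The supports are disjoint and accumulate only at the origin. Thus $g$ is $\epsilon$-flat and is smooth away from the origin.

In the variable $y$, each derivative of $F_N$ of order $k$ has increments at most
$$M\min(1,\sqrt d\,|y-y'|)\le M\sqrt d\,|y-y'|^\beta.$$
For a small $c_0$, each $f_N$ therefore has Hölder constant at most $L/2$. The series for $f$ converges in $C^k$, and any two points meet at most two of the supports. Hence $f\in\mathcal F$.

*The bias.* Let $s_N=P_{g_N}f_N$, where this projection and $f^*$ both use the mesh of width $1/N$. Lemma 3 gives
$$|\lambda_{\Delta_N}(s_N)|\ge c^dd^{d/4}N^{-p}.$$
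Moreover,
$$\Pi\big(g(f^*-s_N)\big)=\Pi\big(gf-g_Nf_N+(g_N-g)s_N\big).$$
The function projected on the right is $O(1)$ and vanishes on $Q_N$. By Lemma 1, $\|f^*-s_N\|_{\Delta_N}=O(\exp(-tN^{1/3}/2))$, where $t>0$ does not depend on $N$.

Since $f=0$ on $\Delta_N$, Theorem 1 and Lemma 4(a) give $\|f^*\|_{\Delta_N}=O(N^{-p})$. Lemma 4(b) now shows that, for some $N_1$,
$$\|Kf^*-Kf\|_\infty\ge c_1^dd^{d/4}N^{m-p}\quad\text{for all }N\ge N_1. \tag{1}$$
Enlarge $N_1$ so that Lemmas 4(b) and 5 apply for $N\ge N_1$. Put $N'=c_2\sqrt d\,N_*$, where $c_2\le1$ is chosen below. We treat three ranges of $N$.

*The range $N<N_1$.* The cell at the origin contains $Q_i$ for all large $i$. On $Q_i$, the function $Kf=Kf_i$ vanishes near the boundary. It does not vanish identically, because the Fourier transform shows that $K$ is injective on smooth functions of compact support. So $Kf$ is not a polynomial on that cell, and it has positive distance from the finite-dimensional space $K\mathcal T_N$. This suffices, since $\rho_n\to0$.

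*The range $N_1\le N\le N'$.* By Lemmas 4(b) and 5, with probability tending to one, all these $N$ satisfy
$$\|K\hat f_N-Kf^*\|_\infty\le M^dN^{m-p}(N/N_*)^{p+d/2}\le M^dc_2^{d/2}d^{p/2}d^{d/4}N^{m-p}. \tag{2}$$
Choose $c_2$, independently of $d$, so that the right side of (2) is at most half the right side of (1). The error is then at least
$$\tfrac12c_1^dd^{d/4}(N')^{m-p}\ge c^dd^{d/4}\rho_n.$$

*The range $N>N'$.* Select $J'=\lfloor N/q\rfloor^d$ tensor B-splines $B_j$ whose supports lie in $\mathcal C$ and have disjoint interiors. On the lowest corner cell of its support, each has $\lambda_\Delta(B_j)=1$. By Lemma 4(b), that cell has an interior point $x_j$ with $|KB_j(x_j)|\ge c_3^dN^m$ when $n$ is large.

Condition on $X_1,\dots,X_n$ and suppose that the estimator is unique. Its coefficient vector is normal, with inverse covariance matrix $(\sum_iB_j(X_i)B_l(X_i))_{j,l}$. Condition also on the coefficients of all the unselected B-splines. The selected coefficients are then independent normal variables with variances $1/h_j$, where $h_j=\sum_iB_j(X_i)^2$. Since the selected $h_j$ sum to at most $n$, at least half of them are at most $2n/J'$.

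Among the selected coefficients, $K\hat f_N(x_j)$ involves only the $j$th. A normal variable is most likely to lie in an interval of given length when the interval is centered at its mean. Hence, with $Z$ standard normal and $n$ large,
$$
\begin{aligned}
&P\Big[\hat f_N\text{ is unique and }\|K\hat f_N-Kf\|_\infty\le c_3^dN^m\Big(\frac{J'\log J'}{2n}\Big)^{1/2}\Big]\\
&\qquad\le P\big[|Z|\le\sqrt{\log J'}\big]^{J'/2}\le\exp\big(-(J')^{1/3}/2\big).
\end{aligned} \tag{3}
$$
The sum of these bounds over $N>N'$ tends to zero. For large $n$ we have $J'\ge(N/2q)^d$ and $\log J'\ge\log n/(4p+2)$. The threshold in (3) is therefore at least
$$c^dN^m(N^d\log n/n)^{1/2}=c^d(N/N_*)^{m+d/2}\rho_n\ge c^dd^{d/4}\rho_n .$$
This proves Theorem 3.

**Remark 3.** In the model of Theorem 3, even the best $N$ chosen with knowledge of $f$ gives an error at least $c^dd^{d/4}$ times that of the piecewise polynomial estimator in Theorem 2(b), with probability tending to one. The extra factor is thus caused by the continuity constraints at the knots. By Theorem 2(a), the discontinuity of $g$ in Theorem 3 cannot be removed.

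**Remark 4.** Theorem 1 is not asymptotic, but the sample size needed in Theorems 2 and 3 depends on $d$. We make no claim about knots placed at order statistics, or about the sharp behavior as $\epsilon\to1$.

## Appendix

We first collect some standard facts in the variable $y$. Let $I$ be $\mathbf R$ or an interval with integer endpoints. Let $B_j=B(\cdot-j)$, where $B$ is the cardinal B-spline of order $q$ supported on $[0,q]$. The $B_j$ that do not vanish on $I$ form a basis of the splines on $I$. They are nonnegative and sum to one on $I$.

On each unit interval, the $q$ nonzero $B_j$ form a basis of the polynomials of order $q$. Consequently their Gram matrix on $I$ has spectrum in $[c,1]$. Also, there are functions $\Phi_j$ with $|\Phi_j|\le M$ and $\int\Phi_jB_l=\delta_{jl}$, each supported on one cell of $I$ in the support of $B_j$. In $d$ dimensions we use the tensor products, for which the constants become $c^d$ and $M^d$.

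The entries of the inverse of a positive definite band matrix decay exponentially away from the diagonal, with constants depending only on the bandwidth and on bounds for the spectrum [Demko, Moss and Smith (1984)]. The orthogonal projection $\Pi_I$ of $L_2(I)$ onto the splines therefore has a real symmetric kernel satisfying
$$|\Pi_I(y,y')|\le Me^{-2t_0|y-y'|}, \tag{4}$$
where $M$ and $t_0>0$ depend only on $q$.

Expansion in Legendre polynomials shows that, for a polynomial $s$ of order $q$ in each variable and a unit cube $\Delta$,
$$\|s\|_\Delta\le q^d\|s\|_{L_2(\Delta)}. \tag{5}$$
In operator expressions, a function stands for multiplication by that function.

**Lemma 1.** There are $M_1$ and $M$, depending only on $q$, with the following property. Let $|g-1|\le\epsilon<1$ on $\Omega$, and put
$$t=\min\{t_0,(\log(1/\epsilon)/(M_1d))^{1/2}\}.$$
If a tensor spline $s$ satisfies $\Pi(gs)=\Pi v$, then for every $y_0\in\Omega$,
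$$|s(y_0)|\le\frac{M^d}{1-\sqrt\epsilon}\,\big\|e^{-t|\cdot-y_0|_1}v\big\|_2 .$$

**Proof.** Let $\phi$ be a real function on $[0,N]$ with Lipschitz constant one. For $0\le t\le t_0$ put $T=e^{t\phi}\Pi_{[0,N]}e^{-t\phi}$. By (4), the kernel of $T-\Pi_{[0,N]}$ is at most $Mt|y-y'|e^{-t_0|y-y'|}$ in absolute value. Schur's test gives $\|T-\Pi_{[0,N]}\|_2\le Mt$, and hence $\|T-T^*\|_2\le Mt$.

The operator $T$ is idempotent. Relative to its range and the orthogonal complement of its range, it has the form $\begin{pmatrix}1&S\\0&0\end{pmatrix}$. Therefore
$$\|T\|_2^2=1+\|S\|_2^2=1+\|T-T^*\|_2^2\le1+M_1t^2 .$$

Let $\omega=e^{-t|\cdot-y_0|_1}$. Taking tensor products and using the choice of $t$, we obtain
$$\|\omega\Pi\omega^{-1}\|_2\le e^{M_1dt^2/2}\le\min(M^d,\epsilon^{-1/2}).$$
Since $s=\Pi v+\Pi((1-g)s)$, it follows that
$$\|\omega s\|_2\le M^d\|\omega v\|_2+\sqrt\epsilon\,\|\omega s\|_2.$$
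On a cell containing $y_0$ we have $\omega\ge e^{-t_0d}$. Now apply (5).

The next lemma is one-dimensional. We write $\lambda=\lambda_{[0,1]}$.

**Lemma 2.** There are $\nu_0\ge1$, $c$ and $M$, depending only on $q$, with the following property. For each integer $\nu\ge\nu_0$ there are a positive integer $R\le M\sqrt\nu$ and complex $C^\infty$ functions $w$ and $u$, supported in $[-6R,6R]$, such that:

(i) $|w|\le1$, $|u|\le1$, $\int w=0$, and $u=0$ on $[0,1]$;

(ii) their derivatives of each order are bounded by constants depending only on $q$ and that order;

(iii) for every interval $I\supset[-6R,6R]$ with integer endpoints,
$$\big|\lambda\big((\Pi_Iw)^\nu\Pi_Iu\big)\big|\ge c\,\nu^{1/4}.$$

**Proof.** *Step 1: a Fourier multiplier.* Put $\phi_\theta=\sum_je^{ij\theta}B_j$. For a bounded function $v$ of period one, let
$$\sigma_v(\theta)=\int_0^1v|\phi_\theta|^2=\sum_je^{ij\theta}\int_{\mathbf R}vB_0B_j .$$
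This is a cosine polynomial of degree less than $q$, and $\sigma_1\ge c$. Represent a spline $\sum_jz_jB_j$ by $\sum_jz_je^{ij\theta}$. The normal equations show that $\Pi_{\mathbf R}v$ acts on this representation as multiplication by $\sigma_v/\sigma_1$.

The function $\phi_\pi$ is real and not identically zero, and $\phi_\pi(y+1)=-\phi_\pi(y)$. Because $q\ge2$ it is continuous, so it has a zero. Thus $\phi_\pi^2$ has period one and is not constant. Fix a real trigonometric polynomial $\psi$ of period one with
$$\int_0^1\psi=0,\qquad\int_0^1\psi\phi_\pi^2\ne0.$$
The real analytic periodic function $a=\sigma_\psi/\sigma_1$ satisfies $a(0)=0\ne a(\pi)$, since $\phi_0=1$. Hence $a''$ is not identically zero.

Put $w_0=\exp(i\psi/\sqrt\nu)$ and $\tau=\sigma_{w_0}/\sigma_1$. We have $\|\sigma_v\|_{C^1}\le M\|v\|_\infty$, and so $\|\tau-1-ia/\sqrt\nu\|_{C^1}\le M/\nu$. Taking logarithms, we find for $\nu\ge\nu_0$ that
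$$\big\|\tau^{-\nu}e^{i\sqrt\nu\,a}\big\|_{C^1}\le M. \tag{6}$$
Here and below $\nu_0$ is increased as needed.

*Step 2: spreading.* Fix a nonzero smooth function $\eta$, supported in $(0,1)$, with $0\le\eta\le1$. Put $\eta_j=\eta(\cdot-j)$ and
$$\gamma_j=\lambda\big((\Pi_{\mathbf R}w_0)^\nu\Pi_{\mathbf R}\eta_j\big).$$
By Step 1,
$$\gamma_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\theta}\tau(\theta)^\nu\mu(\theta)\,d\theta,\qquad \mu(\theta)=\frac{\lambda(\phi_{-\theta})\int\eta\phi_\theta}{\sigma_1(\theta)} .$$
Both factors in the numerator of $\mu$ are nonzero trigonometric polynomials, because $\lambda(B_0)=1$ and $\int\eta>0$. So there is a closed interval in $(-\pi,\pi)$ on which $a''\mu$ has no zero. Let $\chi$ be a smooth function supported there with $\int\chi=1$. Since $\tau^\nu\mu=\sum_j\gamma_je^{-ij\theta}$,
$$1=\sum_j\gamma_j\int e^{-ij\theta}\,\tau^{-\nu}\,\frac{\chi}{\mu}\,d\theta. \tag{7}$$

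Van der Corput's lemma [Stein (1993), Chapter VIII] states that, for a smooth real phase $\Psi$ on an interval,
$$\Big|\int e^{i\Psi}h\Big|\le M(\min|\Psi''|)^{-1/2}(\|h\|_\infty+\|h'\|_1).$$
Apply it with $\Psi=-j\theta-\sqrt\nu\,a(\theta)$, using (6). Each integral in (7) is at most $M\nu^{-1/4}$ in absolute value. Therefore
$$\sum_j|\gamma_j|\ge c\,\nu^{1/4}. \tag{8}$$

*Step 3: localization.* On splines we have $\lambda(s)=\int\zeta s$, where $\zeta$ is a fixed polynomial on $[0,1]$ and is zero elsewhere. Put $v_l=(\Pi_{\mathbf R}w_0)^l\Pi_{\mathbf R}\zeta$. Projections and multiplications are symmetric for the bilinear form $\int h_1h_2$. Hence $\gamma_j=\int\eta_jv_\nu$.

By (4), $\Pi_{\mathbf R}$ is bounded for the norm $\|e^{t_0|y|}h\|_2$. Since $v_{l+1}=v_l+\Pi_{\mathbf R}((w_0-1)v_l)$,
$$\|e^{t_0|y|}v_l\|_2\le M(1+M/\sqrt\nu)^l\le Me^{M\sqrt\nu}\quad(0\le l\le\nu).$$
We can therefore choose a positive integer $R\le M\sqrt\nu$ such that
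$$\|v_l\|_{L_1(|y|>R)}+\|v_l\|_{L_2(|y|>R)}\le Me^{-\sqrt\nu}\quad(0\le l\le\nu). \tag{9}$$

Choose $u_j$ of modulus one with $u_j\gamma_j=|\gamma_j|$, and put $u=\sum_{0<|j|\le R}u_j\eta_j$. We have $|\gamma_0|\le\|\zeta\|_2$. By (8) and (9),
$$\int uv_\nu\ge c\,\nu^{1/4}\quad\text{for }\nu\ge\nu_0. \tag{10}$$

Fix a smooth function $0\le\chi_1\le1$ that is supported in $(-2,2)$ and equals one on $[-1,1]$. Put
$$w_1(y)=\chi_1(y/R)w_0(y),\qquad w(y)=w_1(y)-w_1(y-4R).$$
Then (i) and (ii) hold, and $w=w_0$ on $[-R,R]$.

*Step 4: passage to $I$.* If $r\in L_2(\mathbf R)$ is orthogonal to every $B_j$, then
$$\|\Pi_Ir\|_2\le M\|r\|_{L_2(\mathbf R\setminus I)}. \tag{11}$$
Indeed, the B-spline expansion of a spline $s$ on $I$ extends it to $\mathbf R$ with $\|s\|_{L_2(\mathbf R)}\le M\|s\|_{L_2(I)}$, and $\int_Irs=-\int_{\mathbf R\setminus I}rs$.

Put $\tilde v_l=(\Pi_Iw)^l\Pi_I\zeta$. On $I$ we have $\tilde v_0-v_0=\Pi_I(\zeta-v_0)$ and
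$$\tilde v_{l+1}-v_{l+1}=\Pi_I\big(w(\tilde v_l-v_l)\big)+\Pi_I\big((w-w_0)v_l\big)+\Pi_I(w_0v_l-v_{l+1}).$$
The operator $\Pi_Iw$ is a contraction in $L_2$. The functions $\zeta-v_0$ and $w_0v_l-v_{l+1}$ are orthogonal to every $B_j$. By (9) and (11),
$$\|\tilde v_\nu-v_\nu\|_{L_2(I)}\le M(\nu+1)e^{-\sqrt\nu}.$$
Finally, $\lambda((\Pi_Iw)^\nu\Pi_Iu)=\int u\tilde v_\nu$ and $\|u\|_2^2\le2R$. So (iii) follows from (10) when $\nu_0$ is large enough.

**Lemma 3.** Let $0<\epsilon\le1/9$ and $A\ge1$, and let $\nu$ be an integer with $\nu_0\le\nu\le Ad/\log(1/\epsilon)$. Let $R$ be as in Lemma 2. Let $\Delta=z+[0,1]^d$ be a cell such that $Q=z+[-6R,6R]^d\subset\Omega$. There are real $C^\infty$ functions $g$ and $F$ such that:

(i) $g-1$ is supported in $Q$, is at most $\epsilon$ in absolute value, and has integral zero in each variable separately;

(ii) $F$ is supported in $Q$, vanishes on $\Delta$ and satisfies $|F|\le2$;

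(iii) the partial derivatives of $F$ of each order are bounded by constants depending only on $q$ and that order;

(iv) $|\lambda_\Delta(P_gF)|\ge c^d\nu^{d/4}$, where $c$ depends only on $q$ and $A$.

**Proof.** Translate so that $z=0$. Let $W(y)=\prod_iw(y_i)$ and $U(y)=\prod_iu(y_i)$. For real $\varphi$ and $-\epsilon\le\xi\le\epsilon$, put
$$h_\varphi=\operatorname{Re}(e^{i\varphi}W),\qquad g=1-\xi h_\varphi .$$
Then $g$ satisfies (i). The real and imaginary parts of $U/g$ satisfy (ii) and (iii), because a derivative of order $j$ of $U$ or $W$ affects at most $j$ factors. It remains to choose $\varphi$ and $\xi$.

The spline $s=P_g(U/g)$ solves $s-\xi\Pi(h_\varphi s)=\Pi U$. Therefore
$$E(\xi):=\lambda_\Delta(s)=\sum_{j\ge0}E_j(\varphi)\xi^j,\qquad E_j(\varphi)=\lambda_\Delta\big((\Pi h_\varphi)^j\Pi U\big).$$
Since $\Pi h_\varphi$ is a contraction in $L_2$,
$$|E_j(\varphi)|\le(\|\zeta\|_2\|u\|_2)^d\le M_2^d\nu^{d/4}.$$

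The function $E_\nu$ is a trigonometric polynomial in $\varphi$. Its coefficient of $e^{i\nu\varphi}$ is $2^{-\nu}\lambda_\Delta((\Pi W)^\nu\Pi U)$. Apart from the factor $2^{-\nu}$, this is a product of $d$ quantities of the form in Lemma 2(iii). We can therefore fix $\varphi$ with $|E_\nu|\ge2^{-\nu}c^d\nu^{d/4}$. Since $(\epsilon/2)^\nu\ge\epsilon^{2\nu}\ge e^{-2Ad}$,
$$\epsilon^\nu|E_\nu|\ge c_4^d\nu^{d/4}, \tag{12}$$
where $c_4$ depends only on $q$ and $A$.

Let $E^*=\max_{|\xi|\le\epsilon}|E(\xi)|$ and let $\nu'\ge\nu$ be an integer. On $[-\epsilon,\epsilon]$, the Taylor polynomial of $E$ of degree $\nu'$ is bounded by $E^*+2M_2^d\nu^{d/4}\epsilon^{\nu'}$.

By Bernstein's classical lemma, a polynomial of degree $\nu'$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^{\nu'}$ on the unit disc. By Cauchy's inequality its coefficients are at most $3^{\nu'}$ in absolute value. Since $3\epsilon\le\sqrt\epsilon$, we obtain
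$$\epsilon^\nu|E_\nu|\le3^{\nu'}E^*+2M_2^d\nu^{d/4}\epsilon^{\nu'/2}. \tag{13}$$

Take $\nu'=\lceil A'd/\log(1/\epsilon)\rceil$. Choose $A'\ge A$, depending only on $q$ and $A$, so large that the last term of (13) is at most half the right side of (12). As $\nu'\le A'd+1$, it follows that $E^*\ge c^d\nu^{d/4}$. Choose $\xi$ attaining $E^*$. Since $P_g$ and $\lambda_\Delta$ are real, either the real or the imaginary part of $U/g$ satisfies (iv).

In the last two lemmas, derivatives are with respect to $x$, except in the definition of $\lambda_\Delta$.

**Lemma 4.** (a) For $f\in\mathcal F$ there is $s\in\mathcal T_N$ with
$$\|D^\alpha(f-s)\|_\infty\le M^dN^{[\alpha]-p}\quad\text{for }[\alpha]\le k.$$
In particular, $\|Kf-Ks\|_\infty\le M^dN^{m-p}$ for large $N$.

(b) For large $N$, every polynomial $s$ of order $q$ in each variable and every cell $\Delta$ satisfy
$$c^dN^m|\lambda_\Delta(s)|-O(N^{m-1})\|s\|_\Delta\le\|Ks\|_\Delta\le M^dN^m\|s\|_\Delta .$$

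**Proof.** Markov's inequality, applied in each variable, gives
$$\|D^\alpha s\|_\Delta\le M^dN^{[\alpha]}\|s\|_\Delta$$
for every $\alpha$ and every polynomial $s$ as in (b). There are at most $d^m\le M^d$ multi-indices of order $m$. This gives the upper bound in (b).

For the lower bound, choose $\alpha$ with $[\alpha]=m$ and $|q_\alpha|=1$, and put $\alpha'=(q-1,\dots,q-1)-\alpha$. Every other multi-index of order $m$ exceeds $\alpha$ in some coordinate, so $D^{\alpha'}$ annihilates the corresponding term of $Ks$. Thus, on $\Delta$,
$$N^{-[\alpha']}D^{\alpha'}Ks=q_\alpha N^m\lambda_\Delta(s)+O(N^{m-1})\|s\|_\Delta.$$
The left side is at most $M^d\|Ks\|_\Delta$ in absolute value.

For (a), let $s=\mathcal Qf$, where $\mathcal Qf=\sum_j(\int\Phi_jf\,dy)B_j$. The operator $\mathcal Q$ reproduces splines and has $L_\infty$ norm at most $M^d$. Its values on a cell depend only on cells at most $q$ steps away in each coordinate.

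Let $x$ be interior to a cell, and let $T_x$ be the Taylor polynomial of $f$ of degree $k$ at $x$. On those neighboring cells, $|f-T_x|\le Md^pN^{-p}$. Also,
$$D^\alpha(s-f)(x)=D^\alpha\mathcal Q(f-T_x)(x)\quad\text{for }[\alpha]\le k.$$
Markov's inequality completes the proof.

**Lemma 5.** Suppose that Conditions 1–3 hold. Fix $d$ and $A<\infty$, where $A$ may depend on $d$. There is $N_1$, not depending on $n$ or $A$, such that the following holds with probability tending to one. For all $N_1\le N\le AN_*$, the estimator $\hat f_N$ is unique and
$$\|\hat f_N-f^*\|_\infty\le M^d(N^d\log n/n)^{1/2}.$$
Here $M$ depends only on $q$ and $\epsilon$. The same is true for the piecewise polynomial space in Theorem 2(b).

**Proof.** Choose $N_1$ so that $\|f-f^*\|_\infty\le1$ for $N\ge N_1$, using Theorem 1 and Lemma 4(a). Note that $N^d\log n/n\to0$ uniformly over $N\le AN_*$.

Let $\mathbf B$ be the vector of tensor B-splines. Put $\mathbf H=E\,\mathbf B(X)\mathbf B(X)^T$, and let $\hat{\mathbf H}$ be the corresponding sample mean. The smallest eigenvalue of $\mathbf H$ is at least $c^dN^{-d}$, so $(\mathbf H^{-1})_{jj}\le M^dN^d$.

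The maximum absolute row sum $\|\mathbf H^{-1}\|_\infty$ is $O(N^d)$. To see this, suppose that $N^d\mathbf H\theta=e$. Then $s=\theta^T\mathbf B$ satisfies $\Pi(gs)=\Pi(\sum_je_j\Phi_j)$. After normalizing $g$, Lemma 1 gives $|\theta|_\infty=O(\|s\|_\infty)=O(|e|_\infty)$.

Each row of $\hat{\mathbf H}-\mathbf H$ has $O(1)$ nonzero entries. By Bernstein's probability inequality, each entry is $O((\log n/(nN^d))^{1/2})$, except with probability $O(n^{-3})$. There are $O(n^2)$ such entries over all $N$ in question. Hence, with probability tending to one,
$$\|\mathbf H^{-1}(\hat{\mathbf H}-\mathbf H)\|_\infty\le1/2$$
for all these $N$. On this event $\hat{\mathbf H}$ is invertible, and the normal equations give
$$\|\hat f_N-f^*\|_\infty\le2\max_j\Big|\frac1n\sum_{i=1}^n\tilde B_j(X_i)\big(Y_i-f^*(X_i)\big)\Big|,\qquad \tilde B_j=(\mathbf H^{-1}\mathbf B)_j .$$

The summands have mean zero. Moreover,
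$$E\tilde B_j(X)^2=(\mathbf H^{-1})_{jj}\le M^dN^d,\qquad\|\tilde B_j\|_\infty=O(N^d),$$
and $E(|Y-f^*(X)|^l\mid X)\le l!\,M^l$ for all $l\ge2$. By the moment form of Bernstein's inequality, each average is at most
$$M^d(N^d\log n/n)^{1/2}+O(N^d\log n/n)$$
in absolute value, except with probability $O(n^{-3})$. The second term is of smaller order than the first. A union bound finishes the proof for splines.

For piecewise polynomials, use the tensor Bernstein basis on each cell. It is nonnegative and sums to one. The matrix $\mathbf H$ is block diagonal and satisfies the same bounds, so the argument is unchanged.
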